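# An O(k + log n)-Approximation for Prize-collecting Survivable Network Design in Node-weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the survivable network design problem (SNDP) and its prize-collecting version (PC-SNDP) in undirected graphs with $n$ weighted nodes and connectivity requirements at most $k$. The best known approximation ratio for both problems is $O(k\log n)$. This is also the best known bound on the integrality gap of the multiroute-flow relaxation of Chekuri, Ene, and Vakilian, which is exact for a single pair. We show that the factors $k$ and $\log n$ add rather than multiply. We give a deterministic polynomial-time $O(k+\log n)$-approximation for PC-SNDP with edge- or element-connectivity requirements, and we prove the same bound on the integrality gap. The bound on the gap is tight for all $k\le n^{1/7}$. We also show that, for every fixed integer $c\ge1$, node-weighted SNDP is NP-hard to approximate within $k/4$ when $k=\Theta(\log^c n)$. Together with the known $\Omega(\log n)$ hardness for $k=1$, this shows that both terms of our ratio are needed unless P = NP.

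## 1 Introduction

An instance of node-weighted SNDP has an undirected graph $G=(V,E)$ on $n$ nodes, nonnegative weights $w(v)$, and a set of demand pairs $st$ with positive integer requirements $r(st)$. We write $T$ for the set of endpoints of these pairs, called *terminals*, and $k$ for the largest requirement. A set $X\subseteq V$ *satisfies* $st$ if $G[X]$ contains $r(st)$ disjoint $s$–$t$ paths. We seek a set of minimum weight that satisfies every pair. In PC-SNDP a pair may instead be left unsatisfied for a penalty $\pi(st)\ge0$, and we minimize weight plus penalties.

In EC-SNDP the paths must be edge-disjoint. In the more general Elem-SNDP, some non-terminals are declared *unreliable*, and the paths may not share an *element*, meaning an edge or an unreliable node. Every node, reliable or not, may have a weight. Our algorithm handles Elem-SNDP, and our lower bounds hold already for EC-SNDP.

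With edge weights, Jain [12] obtained a 2-approximation for EC-SNDP. With node weights, the case $k=1$ already contains Set Cover, and Klein and Ravi [13] gave a matching $O(\log n)$-approximation. For general $k$, Nutov [18] obtained $O(k\log n)$. His algorithm raises the connectivity in $k$ phases, following Williamson et al. [20], and loses a logarithmic factor in each phase.

Chekuri, Ene, and Vakilian [4] introduced two relaxations, **Multiroute-LP** and the weaker **Cut-LP**, and bounded their integrality gaps by $O(k\log n)$. From these they derived an $O(k^2\log n)$-approximation for PC-SNDP. This was later improved to $O(k\log n)$ and extended to element-connectivity [19]; see also [10]. To our knowledge, $O(k\log n)$ has remained the best ratio in general graphs, with or without penalties.

The two relaxations behave differently on a single pair: **Cut-LP** has gap $\Omega(k)$, while **Multiroute-LP** is exact [4]. This suggests two questions. Once single pairs are handled exactly, does the gap still have to grow with $k$? If it does, must that loss be multiplied by the Set Cover loss?

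**Our Contribution:** The answer to the first question is yes, and the answer to the second is no.

**Theorem 1.** *There is a deterministic polynomial-time $O(k+\log|T|)$-approximation for node-weighted SNDP and PC-SNDP with edge- or element-connectivity requirements. The running time is polynomial also when $k$ is part of the input.*

**Theorem 2.** *The integrality gaps of **Multiroute-LP**, **Cut-LP**, and their prize-collecting versions are $O(k+\log|T|)$. For $1\le k\le n^{1/7}$, the worst gap of each, over instances with at most $n$ nodes and requirements at most $k$, is $\Theta(k+\log n)$.*

**Theorem 3.** *For every fixed integer $c\ge1$, it is NP-hard to approximate node-weighted EC-SNDP within a factor of $k/4$ on instances with $k=\Theta(\log^c n)$. This holds even if all pairs have requirement $k$ and share an endpoint.*

Thus, unless P = NP, no polynomial-time algorithm has ratio $o(k)+(\log n)^{O(1)}$. By the hardness of Set Cover [8], none has ratio $f(k)+o(\log n)$ for any function $f$.

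**Discussion, Related Work and Extensions:** Our algorithm does not raise the connectivity one level at a time. It gives each terminal $t$ a label $d(t)\le k$, such that every cut that lacks $\ell$ units of connectivity contains a terminal of label at least $\ell$. Each round spends a constant times the LP value and reduces $\sum_{t:d(t)\ge1}2^{d(t)}$ by a constant factor. This potential starts at $|T|2^k$, so $O(k+\log|T|)$ rounds suffice. The difficulty is that a round must make progress on all $k$ label values for the price of one, although the cuts belonging to different labels are nested. We do this with a single primal-dual process, in which a terminal stops growing its moat once much of the LP mass around it is shared with other moats.

Several ingredients come from earlier work. Viewing nodes as hyperedges follows [21, 6]. The reverse-delete analysis is that of [20]. The uncrossing in Lemma 2 is a labeled variant of the argument for isolating cuts [16]. We use the threshold rounding of Bienstock et al. [1] for penalties, and the round-or-cut method of Carr et al. [2] to avoid solving the LP.

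The closest rounding argument is that of Koutsoutis, Lerner, Levin, and Yu [14] for $k=1$. They sample the nodes shared by balls around terminals when these nodes carry enough LP mass, and otherwise charge to the LP. We use the same dichotomy. Their charging loses a logarithmic factor over distance scales, whereas we can afford only a constant per round.

On the hardness side, Nutov [18] gave evidence from Densest $k$-Subgraph that some dependence on $k$ is needed. Chakrabarty et al. [3] proved Label Cover hardness for the capacitated special case with large requirements. Hardness in terms of $k$ is known for directed and vertex-connectivity problems [15, 17]. Our reduction uses a multi-prover agreement argument in the style of Feige [9]. Theorem 3 concerns polylogarithmic $k$; for larger $k$ we prove only the integrality gap.

Chuzhoy and Khanna [7] reduce vertex-connectivity SNDP, by a randomized reduction, to $O(k^3\log n)$ instances of Elem-SNDP on the same graph. Theorem 1 therefore improves the node-weighted ratio obtained in this way from $O(k^4\log^2n)$ to $O(k^3(k+\log n)\log n)$. We do not improve the $O(k)$ bound for planar graphs [5], and we have not optimized constants.

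**Organization:** Section 2 describes the relaxations and reduces the upper bounds to a rounding theorem. Section 3 proves that theorem. Section 4 contains the lower bounds.

## 2 LP Relaxations for node-weighted PC-SNDP

We may assume that $G$ has no loops, and that $k\le|E|$, since larger requirements cannot be met. For a vector $x$ on $V$ we write $w(x)=\sum_v w(v)x(v)$ and $x(Q)=\sum_{v\in Q}x(v)$.

Both relaxations of [4] minimize $w(x)+\sum_{st}\pi(st)z(st)$ over variables $x(v),z(st)\in[0,1]$.

- **PC-Multiroute-LP** asks, for each pair $st$, for a nonnegative weighting of the $r(st)$-tuples of element-disjoint $s$–$t$ paths. The total weight must be $1-z(st)$, and the tuples that visit a node $v$ may have total weight at most $x(v)$.
- **PC-Cut-LP** asks, for each pair $st$ and each set $D$ of fewer than $r(st)$ elements, that $G-D$ carry an $s$–$t$ flow of value $1-z(st)$ under node capacities $x$.

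The capacities apply to $s$ and $t$ as well. Fixing $z=0$ gives **Multiroute-LP** and **Cut-LP**. Every tuple has a path that avoids $D$, so the first relaxation is at least as strong as the second.

**Nodes as hyperedges.** Let $U$ consist of the edges of $G$ and a new point $t^*$ for each $t\in T$. For $v\in V$, let $N(v)$ be the multiset consisting of the edges at $v$ and, if $v\in T$, of $k$ copies of $v^*$. For $S\subseteq U$, let $m_v(S)$ count the members of $N(v)$ in $S$, with multiplicity. Define

$$
g_v(S)=\begin{cases}\min\{m_v(S),\,m_v(U-S)\}&\text{if $v$ is reliable,}\\ \min\{1,\,m_v(S),\,m_v(U-S)\}&\text{if $v$ is unreliable,}\end{cases}
\qquad g_X=\sum_{v\in X}g_v .
$$

Each $g_v$ is symmetric. It is also submodular, being a concave function of $m_v$.

We say that $v$ *splits* $S$ if $N(v)$ meets both $S$ and $U-S$, that is, if $g_v(S)\ge1$. Let $\Gamma_X(S)$ be the set of nodes of $V-X$ that split $S$. A set $S$ *separates* $st$ if it contains exactly one of $s^*,t^*$.

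**Lemma 1.** *A set $X$ satisfies $st$ if and only if $g_X(S)\ge r(st)$ for every $S$ that separates $st$. If $S$ separates $st$ and $g_X(S)<r(st)$, then there is a set $D$ of fewer than $r(st)$ elements such that every $s$–$t$ path of $G-D$ meets $\Gamma_X(S)$.*

*Proof.* Let $G_X$ be the bipartite multigraph on $X\cup U$ that joins each $v\in X$ to the members of $N(v)$. Since $r(st)\le k$, the set $X$ satisfies $st$ exactly when $G_X$ has $r(st)$ element-disjoint $s^*$–$t^*$ paths.

Given $S$, form a set $D_S$ as follows. For each reliable $v\in X$, take the smaller of its two bundles of edges, to $S$ and to $U-S$. Also take each unreliable $v\in X$ that splits $S$. Then $|D_S|=g_X(S)$, and after deleting $D_S$ no node of $X$ has neighbors on both sides.

Conversely, suppose that deleting some elements of $G_X$ separates $s^*$ from $t^*$. Let $S$ be the part of $U$ still reachable from $s^*$. Each $v\in X$ is either deleted or loses a whole bundle, so at least $g_X(S)$ elements were deleted. Menger's theorem now gives the first claim.

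If $g_X(S)<r(st)$, then $D_S$ contains no edge at a starred point, since such edges come in groups of $k$. So $D_S$ corresponds to a set $D$ of fewer than $r(st)$ elements of $G$. An $s$–$t$ path of $G-D$ gives an $s^*$–$t^*$ path of $G_V-D_S$. This path passes between $S$ and $U-S$ at some node $v$. That node splits $S$, and it cannot be in $X$. ∎

We work with the following relaxation.

**PC-Cover-LP**

$$
\begin{aligned}
\min\quad& w(x)+\textstyle\sum_{st}\pi(st)z(st)\\
\text{s.t.}\quad& x(\Gamma_X(S))+z(st)\ge1&&\forall X,\,S,\,st:\ S\text{ separates }st,\ g_X(S)<r(st)\\
&0\le x,z\le1
\end{aligned}
$$

**Corollary 1.** *If $(x,z)$ is feasible for **PC-Multiroute-LP** or **PC-Cut-LP**, then it is feasible for **PC-Cover-LP**. In particular, **PC-Cover-LP** is a relaxation of PC-SNDP.*

*Proof.* Take $D$ from Lemma 1. A flow of value $1-z(st)$ in $G-D$ must pass through $\Gamma_X(S)$. ∎

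### 2.1 Upper bounds via a rounding theorem

For a set $J$ of demand pairs, let $r_J(S)$ be the largest requirement of a pair of $J$ separated by $S$, or $0$ if there is none. Given $J$ and $x\ge0$, a *violation* is a pair $(X,S)$ with $g_X(S)<r_J(S)$ and $x(\Gamma_X(S))<1$. We prove the following in Section 3.

**Theorem 4.** *Given $J$ and a rational vector $x\ge0$, a deterministic polynomial-time algorithm finds either a violation or a set $X$ that satisfies all pairs of $J$ and has $w(X)\le144\,(k+\log_2|T|)\,w(x)$.*

*Proof of Theorem 1 and of the upper bound in Theorem 2.* Let $\rho=288(k+\log_2|T|)$. Given $(x,z)$ with entries in $[0,1]$, put $J=\{st: z(st)\le1/2\}$ and apply Theorem 4 to $J$ and $2x$.

A violation gives a pair $st\in J$ separated by $S$ with $g_X(S)<r(st)$ and $x(\Gamma_X(S))+z(st)<1$. This is a violated constraint of **PC-Cover-LP**. If no violation is found, we obtain a solution of cost at most $\rho\,w(x)+2\sum_{st}\pi(st)z(st)$. By Corollary 1, the integrality gaps are at most $\rho$.

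For the algorithm, scale the weights and penalties to integers. For an integer $\Lambda\ge0$, run the ellipsoid method [11] on **PC-Cover-LP** with the added constraint that the objective is at most $\Lambda$. Use the procedure above in place of a separation oracle. In polynomial time, the run either produces a solution of cost at most $\rho\Lambda$ or proves that the polytope is empty.

Binary search finds a $\Lambda$ whose run produces a solution, such that either $\Lambda=0$ or the run for $\Lambda-1$ proves emptiness. The integral optimum is then at least $\Lambda$. For SNDP we fix $z=0$ throughout. ∎

## 3 Rounding the relaxation

In this section we prove Theorem 4. We fix $J$ and $x$, and we identify each terminal $t$ with the point $t^*\in U$.

**Preliminaries.** The *deficiency* of $S$ with respect to $X$ is $p_X(S)=r_J(S)-g_X(S)$. The function $r_J$ is skew-supermodular, and subtracting a symmetric submodular function preserves this property [12, 6]. That is, for all $A,B\subseteq U$, at least one of the following holds:

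$$p_X(A)+p_X(B)\le p_X(A\cap B)+p_X(A\cup B),\tag{1}$$

$$p_X(A)+p_X(B)\le p_X(A-B)+p_X(B-A).\tag{2}$$

A family of nonempty subsets of $U$ is *uncrossable* if, for any two members $A,B$, it contains both $A\cap B$ and $A\cup B$, or both $A-B$ and $B-A$. We use two standard facts.

- **(U1)** If $C$ is a minimal member and $S$ is any member, then $C\subseteq S$ or $C\cap S=\emptyset$. Indeed, $C\cap S$ or $C-S$ is a member, and so equals $C$. In particular, the minimal members are disjoint.
- **(U2)** For any $W\subseteq U$, discarding the members $S$ for which $W$ meets both $S$ and $U-S$ leaves an uncrossable family.

A *labeling* is a map $d:T\to\{0,\dots,k\}$. Let $d(S)$ be the largest label in $S$, or $0$ if $S$ contains no terminal. The labeling is *valid for $X$* if $p_X(S)\le d(S)$ for all $S$. A terminal is *active* if its label is positive. For $L\subseteq T$, define

$$\Phi_d(L)=\sum_{t\in L,\ d(t)\ge1}2^{d(t)},\qquad \Phi_d=\Phi_d(T).$$

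Given a valid labeling and an active terminal $t$, let

$$\mathcal F_t=\{S\subseteq U:\ t\in S,\ \ p_X(S)=d(t),\ \ d(t')<d(t)\text{ for all other terminals }t'\in S\}.$$

These families are pairwise disjoint. We call $t$ the *owner* of the sets in $\mathcal F_t$.

**Lemma 2.** *For every set $K$ of active terminals, $\bigcup_{t\in K}\mathcal F_t$ is uncrossable.*

*Proof.* Let $A\in\mathcal F_a$ and $B\in\mathcal F_b$, where $d(a)\ge d(b)$.

Suppose first that $b\in A$. Then $d(B-A)<d(b)$ and $d(A-B)\le d(a)$, so validity rules out (2). Hence (1) holds. Since $d(A\cup B)=d(a)$ and $d(A\cap B)=d(b)$, validity forces $p_X(A\cup B)=d(a)$ and $p_X(A\cap B)=d(b)$. Either $a=b$, or $d(b)<d(a)$ because $b\in A$. In both cases $A\cup B\in\mathcal F_a$ and $A\cap B\in\mathcal F_b$.

Now suppose that $b\notin A$. Then $a\ne b$, and $a\notin B$ because $d(a)\ge d(b)$. We have $d(A\cap B)<d(b)$ and $d(A\cup B)=d(a)$, which rules out (1). Hence (2) holds, and validity gives $A-B\in\mathcal F_a$ and $B-A\in\mathcal F_b$. ∎

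The main step is to cover most of the families $\mathcal F_t$, for all labels at once, at cost $O(w(x))$.

**Theorem 5.** *Let $d$ be valid for $X$, with $\Phi_d>0$. In deterministic polynomial time we can find either a violation, or sets $Z\subseteq V-X$ and $L\subseteq T$ such that*

1. *$w(Z)\le24\,w(x)$;*
2. *$\Phi_d(L)\le\Phi_d/2$;*
3. *for every active $t\notin L$, every set in $\mathcal F_t$ is split by a node of $Z$.*

**The algorithm for Theorem 4.** Start with $X=\emptyset$ and $d\equiv k$, which is valid. While $\Phi_d>0$, apply Theorem 5, and stop if it finds a violation. Otherwise replace $X$ by $X'=X\cup Z$ and $d$ by the labeling $d'$ of the next lemma.

**Lemma 3.** *There is a labeling $d'$, valid for $X'$, with $\Phi_{d'}\le\frac78\Phi_d$.*

*Proof.* Since $p_{X'}\le p_X$, the labeling $d$ is valid for $X'$. For $\ell\ge1$, let $T_\ell$ be the set of terminals with label $\ell$, and let

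$$\mathcal M_\ell=\{S:\ p_{X'}(S)=d(S)=\ell\}.$$

For $A,B\in\mathcal M_\ell$, the four sets on the right sides of (1) and (2) contain no label above $\ell$. So validity and skew-supermodularity show that $\mathcal M_\ell$ is uncrossable.

For each $\ell$, choose one terminal of $T_\ell$ from each minimal member of $\mathcal M_\ell$. The chosen terminals keep their labels, and every other positive label decreases by one. Call the result $d'$.

To check validity, let $p_{X'}(S)=\ell\ge1$. If $d(S)>\ell$, then $d'(S)\ge\ell$. Otherwise $S\in\mathcal M_\ell$, so $S$ contains a chosen terminal of label $\ell$.

Next, suppose that $S\in\mathcal M_\ell$ contains exactly one terminal $t$ of $T_\ell$. Then $\ell=p_{X'}(S)\le p_X(S)\le\ell$. So $S\in\mathcal F_t$ and no node of $Z$ splits $S$, which means that $t\in L$. Thus each minimal member of $\mathcal M_\ell$ contains a terminal of $T_\ell\cap L$ or two terminals of $T_\ell$. These members are disjoint, so there are at most $(|T_\ell|+|T_\ell\cap L|)/2$ of them. Therefore

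$$\Phi_{d'}\le\sum_{\ell\ge1}2^{\ell-1}\Big(|T_\ell|+\frac{|T_\ell|+|T_\ell\cap L|}{2}\Big)=\frac34\Phi_d+\frac14\Phi_d(L)\le\frac78\Phi_d.\qquad∎$$

The potential starts at $|T|2^k$, and it is at least $2$ whenever it is positive. Since $(7/8)^6<1/2$, there are at most $6(k+\log_2|T|)$ rounds. At the end $d\equiv0$, so $p_X\le0$, and $X$ satisfies $J$ by Lemma 1. The total weight is at most $144(k+\log_2|T|)w(x)$.

It remains to prove Theorem 5 and to verify the running time.

**Primal-dual algorithm for one round.** Fix $X$ and $d$. For each $v\in V-X$ and each two distinct points $u,u'\in N(v)$, create a *link* $uu'$ of cost $w(v)$ that belongs to $v$. A link *crosses* $S$ if exactly one of its ends is in $S$. In that case its node splits $S$. Fix a linear order $\succ$ on the active terminals in which larger labels come higher.

The algorithm maintains three objects:

- a set $K$ of *live* terminals, initially all the active ones;
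- a set $F$ of links, initially empty;
- dual values $y(S)$, initially zero.

The *load* of a link is the sum of $y(S)$ over the sets it crosses. The *current family* consists of the sets in $\bigcup_{t\in K}\mathcal F_t$ that no link of $F$ crosses. It is uncrossable by Lemma 2 and (U2), and it only shrinks over time. Its minimal members are the *moats*. Distinct moats are disjoint and so have distinct owners.

For a moat $C$, let $Q(C)$ be the set of nodes $v\in\Gamma_X(C)$ such that $N(v)$ also meets a moat whose owner is higher than the owner of $C$. While the current family is nonempty, we perform the first step below that applies.

1. If some moat $C$ has $x(\Gamma_X(C))<1$, return $(X,C)$. This is a violation, since $p_X(C)\ge1$.
2. If some moat $C$ has $x(Q(C))\ge1/2$, *retire* its owner $t$: remove $t$ from $K$ and record $Q_t=Q(C)$.
3. Otherwise raise $y(C)$ at unit rate for all moats $C$, until the load of some link that crosses a moat equals its cost. Add one such link to $F$.

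Step 3 is well defined because step 1 does not apply, so some link crosses each moat. Each iteration retires a terminal or adds a new link. Loads never exceed costs, and each link of $F$ has load equal to its cost.

Assume from now on that no violation is found. Let $Y=\sum_Sy(S)$.

The next lemma is the reason that a round loses only a constant factor. A node may be touched by many moats one after another, so $y$ need not be close to feasible for the node-weighted dual. We therefore charge only those moats that continue to grow for a long time.

**Lemma 4.** $Y\le8\,w(x)$.

*Proof.* Let time advance only during step 3, with each such step occupying a half-open interval. Let $\mathcal C(\tau)$ be the set of moats growing at time $\tau$, and let $\nu(\tau)=|\mathcal C(\tau)|$. After the algorithm ends, $\nu(\tau)=0$. Thus $Y=\int_0^\infty\nu(\tau)\,d\tau$.

Call $C\in\mathcal C(\tau)$ *durable at $\tau$* if there are moats $C_\sigma\in\mathcal C(\sigma)$, for $\sigma\in[\tau,2\tau]$, that increase with $\sigma$ under inclusion and have $C_\tau=C$. Because the current family shrinks, each moat contains a moat of the previous iteration. Tracing back from the disjoint moats of $\mathcal C(2\tau)$ shows that at least $\nu(2\tau)$ moats are durable at $\tau$.

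For $v\in V-X$, let $I_v$ be the set of times $\tau$ at which $v$ splits a moat that is durable at $\tau$. We claim that $I_v$ has measure at most $2w(v)$.

Take $\tau\in I_v$ with $\tau>w(v)$. Let $(C_\sigma)$ be the corresponding chain, and pick $u\in N(v)\cap C_\tau$. Let $\sigma\in(\tau+w(v),2\tau]$. If some $u'\in N(v)$ were outside $C_\sigma$, the link $uu'$ of $v$ would cross a growing moat throughout $[\tau,\sigma]$. Its load would then exceed $w(v)$. Hence $N(v)\subseteq C_\sigma$.

By (U1), every later moat contains $C_\sigma$ or is disjoint from it, and so is not split by $v$. It follows that $I_v$ contains no time greater than $\tau+w(v)$. So the part of $I_v$ above $w(v)$ has diameter at most $w(v)$, which proves the claim.

Whenever time advances, steps 1 and 2 do not apply. So every moat $C$ has $x(\Gamma_X(C)-Q(C))\ge1/2$. The sets $\Gamma_X(C)-Q(C)$ are pairwise disjoint, because a node that splits two moats belongs to $Q(\cdot)$ of the one with the lower owner. Summing over the durable moats gives

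$$\tfrac12\,\nu(2\tau)\le\sum_{v:\ \tau\in I_v}x(v).$$

Integrating over $\tau$ gives $Y/4\le2w(x)$. ∎

**Serving the retired terminals.** For $R\subseteq V-X$, let $L(R)$ be the set of retired terminals $t$ with $R\cap Q_t=\emptyset$. Suppose that each $v\in V-X$ is placed in $R$ independently with probability $\min\{1,4x(v)\}$. Since $x(Q_t)\ge1/2$, a retired terminal lies in $L(R)$ with probability at most $e^{-2}$. Hence

$$\mathbb E\left[\frac{w(R)}{8w(x)}+\frac{2\,\Phi_d(L(R))}{\Phi_d}\right]\le\frac12+2e^{-2}<1.$$

If $w(x)=0$, then $w(R)=0$ and we omit the first term. The conditional expectations are sums of explicit products. So we can find deterministically a set $R$ such that, with $L=L(R)$,

$$w(R)\le8w(x),\qquad \Phi_d(L)\le\Phi_d/2.\tag{3}$$

Let $\mathcal G$ consist of the sets in $\mathcal F_t$, over all active $t\notin L$, that no node of $R$ splits. This family is uncrossable by Lemma 2 and (U2).

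**Lemma 5.** *At every iteration, each $S\in\mathcal G$ that is not crossed by the current $F$ belongs to the current family. In particular, the final $F$ crosses every member of $\mathcal G$.*

*Proof.* Otherwise the owner $t$ of $S$ was retired in an earlier iteration. At the start of that iteration, $S$ was in the current family. Since $t\notin L$, there is a node $v\in R\cap Q_t$. Thus $N(v)$ met both the moat $C$ of $t$ and a moat $C'$ with owner $t'\succ t$.

Since $t\in C\cap S$, fact (U1) gives $C\subseteq S$. Since $d(t')\ge d(t)$ and $S\in\mathcal F_t$, we have $t'\notin S$, so (U1) gives $C'\cap S=\emptyset$. Hence $v$ splits $S$, contradicting $S\in\mathcal G$. ∎

**Reverse delete.** Examine the links of $F$ from the last added to the first. Delete a link if the remaining links still cross every member of $\mathcal G$. Let $F'$ be the result.

Lemma 5 allows the analysis of [20] to go through, even though the moats were grown for a family other than $\mathcal G$. We give the argument in full.

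**Lemma 6.** *The total cost of the links of $F'$ is at most $2Y$.*

*Proof.* Write $\delta(S)$ for the set of links of $F'$ that cross $S$. The cost of $F'$ equals $\sum_Sy(S)|\delta(S)|$. So it suffices to show, for each execution of step 3 with set of moats $\mathcal C$, that

$$\sum_{C\in\mathcal C}|\delta(C)|\le2|\mathcal C|.$$

Let $F_0$ be the set of links added before this step, and let $F_1=F'-F_0$. Only links of $F_1$ can cross the moats, so assume $F_1\neq\emptyset$. Let $\mathcal H$ consist of the members of $\mathcal G$ not crossed by $F_0$. This family is uncrossable, and each member is crossed by $F_1$. By Lemma 5, it is contained in the current family.

When $e\in F_1$ was examined for deletion, all of $F_0\cup F_1$ was present. So $e$ has a *witness*: a set $S_e\in\mathcal H$ that is crossed by $e$ and by no other link of $F_1$. Choose the witnesses to minimize $\sum_e|S_e|$ and, subject to that, to maximize $\sum_e|S_e|^2$.

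We claim that the witnesses form a laminar family. Suppose that $S_e$ and $S_f$ intersect and neither contains the other. Uncrossing them gives two members of $\mathcal H$. No link of $F_1$ other than $e$ and $f$ crosses either new set. Each of $e,f$ crosses at most one of the new sets, since it crosses only one of $S_e,S_f$. So the new sets are witnesses for $e$ and $f$ in some order. Taking differences decreases the first sum. Taking the intersection and union preserves the first sum and increases the second. Both outcomes contradict our choice.

Form the inclusion tree of the witnesses, with root $U$. Assign each point of $U$ to the smallest set of the tree that contains it. The two ends of $e\in F_1$ are assigned to $S_e$ and to its parent, so the links of $F_1$ correspond to the edges of the tree.

By (U1), all points of a moat are assigned to the same tree vertex. Mark the vertices that receive a moat. Then $\sum_C|\delta(C)|$ is at most the total degree of the marked vertices. Every witness contains a moat, so every leaf other than the root is marked. Thus all unmarked vertices have degree at least two, except that the root may have degree one. The total degree of the marked vertices is therefore at most twice their number, which is at most $2|\mathcal C|$. ∎

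*Proof of Theorem 5.* Let $Z$ consist of $R$ and the nodes to which the links of $F'$ belong. By (3) and Lemmas 4 and 6, $w(Z)\le8w(x)+16w(x)$. The second property is part of (3). For the third, a set in $\mathcal F_t$ with $t\notin L$ is either split by $R$, or lies in $\mathcal G$ and is crossed by $F'$.

We finally check the running time, including that of Lemma 3. We need to find the minimal members of the current family and of $\mathcal M_\ell$, and to test whether a set of links crosses all of $\mathcal G$. Each task reduces to finding the minimal members of families of the form

$$\{S\in\mathcal D:\ p_X(S)=\ell\},$$

with $X'$ in place of $X$ for $\mathcal M_\ell$. Here $\ell\geq1$, and $\mathcal D$ is a lattice defined by forcing some points into $S$, some points out of $S$, and some pairs of points onto the same side. In each case validity ensures that $p_X\le\ell$ on $\mathcal D$.

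For each pair $ss'\in J$, in each order, use submodular minimization [11] to find the smallest minimizer of $g_X$ among the sets of $\mathcal D$ that contain $s$ and not $s'$, if such sets exist. Keep this set if $r(ss')-g_X(S)=\ell$. Every kept set is a member of the family. Every member is a minimizer for a pair that attains its value of $r_J$, and so contains a kept set. Hence the minimal members are the minimal kept sets.

There are polynomially many iterations. Each dual increment is the slack of a link divided by one or two, so all numbers have polynomial length. ∎

This completes the proof of Theorem 4.

## 4 Lower bounds

Both constructions have a root $o$ and requirement $k$ between $o$ and every other terminal. Nodes have weight zero unless stated otherwise. We use parallel edges for convenience; they can be subdivided by nodes of weight zero.

### 4.1 Integrality gap of Multiroute-LP

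**Proposition 1.** *For every $k\ge2$ there is an EC-SNDP instance with $O(k^7)$ nodes and maximum requirement $k$ on which **Multiroute-LP** has gap at least $k/4$.*

*Proof.* Let $q$ be a prime with $k^3\le q\le2k^3$. The graph has the following nodes and edges.

- For $i\in\{1,\dots,k\}$ and $\sigma\in\mathbb F_q$, there is a *point* $(i,\sigma)$ of weight $1/k$, adjacent to $o$.
- For $b,j\in\mathbb F_q$, there is a *line* of slope $b$ and weight $1/q$, adjacent to the $k$ points $(i,bi+j)$.
- For $b\in\mathbb F_q$, there is a terminal $t_b$, joined by $k$ parallel edges to each line of slope $b$.

After subdivision there are $O(kq^2)=O(k^7)$ nodes.

Each line of slope $b$ gives a $k$-tuple of edge-disjoint $t_b$–$o$ paths, one through each of its points. Give each such tuple weight $1/q$. A point lies on exactly one line of each slope. So setting $x=1/q$ on points and lines, and $x=1$ elsewhere, is feasible. Its cost is $2$.

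Now take an integral solution. Let $P$ be its set of points and $L_b$ its set of lines of slope $b$. The cut around $t_b$ and $L_b$ shows that there are at least $k$ incidences between $L_b$ and $P$. A line containing $h$ points of $P$ has $h\le1+\binom h2$, and two points lie on at most one common line. Summing over $b$ gives

$$qk\le\sum_b|L_b|+\binom{|P|}2.$$

If $|P|\ge k^2/2$, the points weigh at least $k/2$. Otherwise $\binom{|P|}2\le k^4/8\le qk/8$, and the lines weigh at least $7k/8$. ∎

For $k=1$, the reduction from Set Cover [13] transfers the $\Omega(\log n)$ integrality gap of that problem to **Multiroute-LP**. Together with Proposition 1, applied with a suitable constant fraction of $k$, this gives a gap of $\Omega(k+\log n)$ for $k\le n^{1/7}$. The bound carries over to the weaker **Cut-LP**, and to the prize-collecting versions by taking large penalties. This completes the proof of Theorem 2.

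### 4.2 Hardness of approximation

A Label Cover instance has a bipartite graph with sides $A$ and $B$, a probability distribution $\mu$ on its edges, an alphabet $\Sigma$, and a partial map $\psi_e:\Sigma\to\Sigma$ for each edge. An assignment $\lambda:A\cup B\to\Sigma$ satisfies $e=ab$ if $\psi_e(\lambda(a))=\lambda(b)$. The value of the instance is the largest $\mu$-measure of satisfied edges. We write $\mu(a)$ and $\mu(b)$ for the marginals, and we discard edges and vertices of measure zero.

**Theorem 6 ([8, Corollary 1.4]).** *For every constant $c'>0$, it is NP-hard to decide whether a Label Cover instance of size $m$ with $|\Sigma|\le m$ has value $1$ or value at most $(\log m)^{-c'}$.*

*Proof of Theorem 3.* Take $c'=7c$, and put $\varepsilon=(\log m)^{-7c}$ and $k=\lfloor(\log m)^c\rfloor$. We may assume that $m$ is large enough that $128<k<m$. Then $\varepsilon<1/(128k^6)$.

Let $q$ be a prime with $m<q\le2m$. For each $b\in B$, choose a map $\varphi_b$ from $\mathbb F_q$ to the edges at $b$ such that each edge $e$ has at most $2q\,\mu(e\mid b)$ preimages. This is possible because $\sum_e\lfloor2q\,\mu(e\mid b)\rfloor\ge2q-m\ge q$.

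For each triple $t=(b,\alpha,\beta)\in B\times\mathbb F_q^2$ and each $i\in\{1,\dots,k\}$, let $e_i=\varphi_b(\alpha i+\beta)$, and let $a_i$ be its end in $A$. The graph is as follows.

- For $a\in A$ and $\xi\in\Sigma$, there is a node $(a,\xi)$ of weight $\mu(a)$, joined to $o$ by $k$ parallel edges.
- Each triple $t$ is a terminal. For $\sigma\in\Sigma$, it is joined by $k$ parallel edges to an *option* $(t,\sigma)$ of weight $\mu(b)/q^2$.
- Each option $(t,\sigma)$ is joined by a single edge to each of $k$ *gates* $(t,\sigma,i)$. The gate $(t,\sigma,i)$ is adjacent to the nodes $(a_i,\xi)$ with $\psi_{e_i}(\xi)=\sigma$.

The number $n$ of nodes lies between $m$ and a polynomial in $m$, so $k=\Theta(\log^cn)$.

*Completeness.* Suppose that $\lambda$ satisfies every edge. Take all nodes of weight zero, the nodes $(a,\lambda(a))$, and the options $(t,\lambda(b))$. Each terminal has $k$ edge-disjoint paths to $o$, one through each gate of its option. The total weight is $2$.

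*Soundness.* Suppose that the value is at most $\varepsilon$ and that some feasible solution has weight at most $k/2$. Let $\Sigma_a$ be the set of $\xi$ with $(a,\xi)$ in the solution. Let $O_t$ be the set of $\sigma$ with $(t,\sigma)$ in the solution. Put $M=4k^2$, and call $a$ *light* if $|\Sigma_a|\le M$. By Markov's inequality, the vertices of $A$ that are not light have measure at most $k/(2M)$.

Say that two edges $e=ab$ and $e'=a'b$ *agree* if $a$ and $a'$ are light and $\psi_e(\Sigma_a)\cap\psi_{e'}(\Sigma_{a'})\ne\emptyset$. Draw $b$ from $\mu$, and then draw $e,e'$ independently from $\mu(\cdot\mid b)$. Let $\theta$ be the probability that they agree.

Consider the following random assignment. Each $a$ takes a uniform member of $\Sigma_a$. Independently, each $b$ draws an edge $e'=a'b$ from $\mu(\cdot\mid b)$ and takes the image under $\psi_{e'}$ of a uniform member of $\Sigma_{a'}$. Undefined choices are made arbitrarily. The expected measure of satisfied edges is at least $\theta/M^2$. Hence $\theta\le M^2\varepsilon$.

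Now draw a terminal $t$ by taking $b$ from $\mu$ and $\alpha,\beta$ uniformly. The values $\alpha i+\beta$ are uniform and pairwise independent. By the choice of $\varphi_b$, some $a_i$ fails to be light with probability at most

$$k\cdot2\cdot\frac{k}{2M}=\frac14.$$

Similarly, $e_i$ and $e_j$ agree for some $i\neq j$ with probability at most

$$\binom k2\cdot4M^2\varepsilon\le32k^6\varepsilon<\frac14.$$

Call $t$ *good* if neither event occurs. Then $t$ is good with probability greater than $1/2$.

Call a gate $(t,\sigma,i)$ *open* if $\sigma\in O_t\cap\psi_{e_i}(\Sigma_{a_i})$. Every $t$–$o$ path in the solution uses the single edge from one of the options of $t$ to an open gate. So $t$ has at least $k$ open gates. If $t$ is good, each of its options has at most one open gate, and therefore $|O_t|\ge k$.

The total weight of the options in the solution is $\mathbb E|O_t|>k/2$, a contradiction.

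Thus it is NP-hard to distinguish optimum at most $2$ from optimum greater than $k/2$. ∎
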